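\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\vphi}{\varphi}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\inp}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\risk}{risk}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator*{\avg}{avg}

\title{Convexifying Features and Distributional Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
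The pushforward bound on the Wasserstein robust risk uses a Lipschitz feature map to make the loss convex. We ask whether one Euclidean feature map can do this for all Lipschitz losses at once. On every $n$-point metric space it can, at the price of a factor $O(\log n)$ in the Lipschitz constant. This is optimal and strengthens Bourgain's embedding theorem. On the unit ball of $\R^m$, at accuracy $\eps$, the price is $(a_m+o(1))\ln(1/\eps)$ for an explicit $a_m\in[2/\pi,\sqrt{2/\pi}]$. Making the losses linear would cost at least of order $\eps^{-m/2}$. As an application we reverse the pushforward bound on the convex hull of the features, with a sharp logarithmic loss in the radius.
\end{abstract}

\section{Introduction}

Let $f$ be the loss of a model, viewed as a function of an input and a label. Its \emph{distributionally robust risk} is its largest expectation over a Wasserstein ball about the data distribution:
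\[
  \risk_X(f;\rho):=\sup_{\nu\in\mathcal B_\rho(\mu)}\int f\dd\nu .
\]
For a loss that is convex on a normed input space, this is a Lipschitz regularised risk \citep{shafieezadeh}. To treat deep models, \citet{cranko18} factor the loss as $f=h\circ\vphi$. Here $\vphi$ maps the inputs into a normed feature space $Z$, and the \emph{head} $h$ is convex on $Z$. With $\vphi$ scaled to be $1$-Lipschitz, their \emph{pushforward bound} is
\begin{equation}\label{eq:push}
  \risk_X(h\circ\vphi;\rho)\le\risk_Z(h;\rho),
\end{equation}
and the convex theory evaluates the right hand side.

How restrictive is the convexity of the head? For one scalar loss it is no restriction, because $\vphi$ can compute the loss itself. But the features are shared by all labels and, once frozen, by all later tasks. So we ask:
\begin{quote}
\emph{Is there a single $1$-Lipschitz map $\vphi$ into Euclidean space such that every $1$-Lipschitz function of the input equals $h\circ\vphi$ for some convex, $C$-Lipschitz $h$? How small can $C$ be?}
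\end{quote}
With affine heads this is a question about kernel methods, and $n$ inputs can force $C\ge\sqrt{n-1}$. With arbitrary Lipschitz heads it asks for a bi-Lipschitz embedding, and \citet{bourgain} gives $C=O(\log n)$. We show that convex heads also achieve $O(\log n)$ on every metric space, so that in the worst case convexity costs only a constant factor. On particular spaces it costs more: $n$ equally spaced points on a line embed isometrically, yet they require $C=(2/\pi+o(1))\ln n$. The constant $C$ also governs how far \eqref{eq:push} can be reversed.

We proceed as follows: Section~\ref{sec:prelim} fixes notation; Section~\ref{sec:convexifying} characterises the maps in question and reverses the pushforward bound (Theorem~\ref{thm:reverse}); Section~\ref{sec:metric} constructs features of optimal order in $\ell^p$ for arbitrary metric inputs (Theorem~\ref{thm:metric}); Section~\ref{sec:euclid} finds the sharp constant for Euclidean inputs (Theorem~\ref{thm:euclid}) and bounds the number of features; Section~\ref{sec:general} identifies the feature norms for which the price on an interval is bounded (Theorem~\ref{thm:super}); and Sections~\ref{sec:discussion} and~\ref{sec:conclusion} discuss earlier work and conclude. The proofs are in the appendix.

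\section{Preliminaries}\label{sec:prelim}

The input space $(X,d_X)$ is a compact metric space and the label space $(Y,d_Y)$ is a finite metric space. The feature space $(Z,\norm\cdot)$ is a separable real Banach space with dual $Z^*$. The Euclidean norm on $\R^m$ is $|\cdot|$, and $B^m$ is its closed unit ball. We write $[n]:=\{1,\dots,n\}$ and $t_+:=\max\{t,0\}$, and $\avg$ denotes a uniform average.

Fix $\kappa>0$, and give $X\times Y$ and $Z\times Y$ the metrics
\[
  d_X(x,x')+\kappa d_Y(y,y')\qquad\text{and}\qquad\norm{z-z'}+\kappa d_Y(y,y').
\]
On either space, $\mathcal B_\rho(\mu)$ is the closed $1$-Wasserstein ball of radius $\rho>0$ about the Borel probability measure $\mu$.

A \emph{loss} is a continuous function $f:X\times Y\to\R$, and $\lip_X(f):=\max_y\lip(f(\cdot,y))$. A \emph{feature map} is a $1$-Lipschitz map $\vphi:X\to Z$, and $K$ denotes the closed convex hull of $\vphi(X)$. A feature map is \emph{universal} if the continuous affine functions of $\vphi$ are uniformly dense in the continuous functions on $X$. A \emph{head} is a continuous function $h:Z\times Y\to\R$ that is convex in its first argument. An example is the cross entropy of a softmax layer. We abbreviate $h\circ(\vphi,\id)$ to $h\circ\vphi$.

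For a probability measure $\mu$ on $X\times Y$, the \emph{pushforward risk} is
\[
  \risk_Z(h;\rho):=\sup\Big\{\int h\dd\nu:\nu\in\mathcal B_\rho\big((\vphi,\id)_\#\mu\big)\Big\}.
\]
Restricting $\nu$ to measures on $K\times Y$ defines $\risk_K(h;\rho)\le\risk_Z(h;\rho)$. The \emph{Lipschitz regularised risk} is
\[
  \reg(f;\rho):=\inf_{\lambda\ge\lip_X(f)}\Big(\lambda\rho+\int\max_{y'\in Y}\big(f(x,y')-\lambda\kappa d_Y(y,y')\big)\,\mu(\mathrm dx,\mathrm dy)\Big).
\]
This is the dual programme of \citet{cranko18} for a fixed model, with the Lipschitz constraint imposed at every label. It tends to $\int f\dd\mu+\rho\lip_X(f)$ as $\kappa\to\infty$.

We use the following case of the duality theorem of \citet[Theorem~1]{blanchet}. For a continuous function $f$ on a compact metric space $(S,d_S)$,
\begin{equation}\label{eq:duality}
  \sup_{\nu\in\mathcal B_\rho(\mu)}\int f\dd\nu=\inf_{\lambda\ge0}\Big(\lambda\rho+\int\sup_{s'\in S}\big(f(s')-\lambda d_S(s,s')\big)\,\mu(\mathrm ds)\Big).
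\end{equation}
The inequality ``$\le$'' follows by integrating against a coupling and does not need compactness.

\section{Convexifying features}\label{sec:convexifying}

\begin{definition}
Let $C\ge1$ and $\eps\ge0$. A feature map $\vphi$ is \emph{$(C,\eps)$-convexifying} if for every $1$-Lipschitz $f:X\to\R$ there is a convex, $C$-Lipschitz $h:Z\to\R$ with $f\le h\circ\vphi\le f+\eps$.
\end{definition}

For $\eps=0$, the next result says that every input must be sent to a sharp vertex of $K$.

\begin{proposition}\label{prop:equiv}
For a feature map $\vphi$ the following are equivalent.
\begin{enumerate}
\item[(a)] $\vphi$ is $(C,\eps)$-convexifying.
\item[(b)] For every $x\in X$ there is $g_x\in Z^*$ with $\norm{g_x}\le C$ and
\begin{equation}\label{eq:sharp}
  \inp{g_x,\vphi(x)-\vphi(x')}\ge d_X(x,x')-\eps\qquad\text{for all }x'\in X.
\end{equation}
\item[(c)] For every $x\in X$ and every finitely supported probability measure $\nu$ on $X$,
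\begin{equation}\label{eq:mean}
  \int d_X(x,x')\,\nu(\mathrm dx')\le C\,\Big\lVert\vphi(x)-\int\vphi\dd\nu\Big\rVert+\eps .
\end{equation}
\end{enumerate}
Given (b), one may take in (a)
\begin{equation}\label{eq:head}
  h(z):=\sup_{x\in X}\big(f(x)+\inp{g_x,z-\vphi(x)}\big).
\end{equation}
\end{proposition}

By \eqref{eq:mean}, an adversary who moves a feature vector within $K$ can be imitated by one who moves the input at random. Against a convex head the imitation does at least as much damage. This gives a converse to \eqref{eq:push}.

\begin{theorem}\label{thm:reverse}
Let $\vphi$ be $(C,\eps)$-convexifying.
\begin{enumerate}
\item[(i)] For every head $h$, and all $\mu$ and $\rho$,
\[
  \risk_X(h\circ\vphi;\rho)\le\risk_K(h;\rho)\le\risk_X(h\circ\vphi;C\rho+\eps).
\]
\item[(ii)] Let $f$ be a loss with $L:=\lip_X(f)<\infty$. There is a head $h$, $CL$-Lipschitz in the features, with $f\le h\circ\vphi\le f+\eps L$. For all $\mu$ and $\rho$ it satisfies
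\[
  \risk_X(f;\rho)\le\risk_Z(h;\rho)\le\reg(f;C\rho+\eps).
\]
\end{enumerate}
\end{theorem}

Part (ii) compares two learning problems. The optimal pushforward risk over convex heads on the frozen features $\vphi$ is at most the optimal Lipschitz regularised risk, at radius $C\rho+\eps$, over any class of Lipschitz models, provided that the heads \eqref{eq:head} of those models are admitted.

Part (i) can hold trivially for inexpressive features, such as the identity map on a convex set. For universal features, being convexifying is also necessary.

\begin{proposition}\label{prop:necessary}
Let $\vphi$ be a universal feature map and fix $\rho,R>0$. Assume that $\risk_K(h;\rho)\le\risk_X(h\circ\vphi;R)$ for every affine head $h$ and every Dirac measure $\mu$. Then $\vphi$ is $(\max\{1,R/\rho\},R)$-convexifying.
\end{proposition}

\begin{remark}
The heads in part (ii) output losses, which is what the pushforward risk requires. In general they are not softmax layers, and away from $\vphi(X)$ their values need not be the losses of any prediction. Part (i) applies to every convex head, softmax layers included.
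\end{remark}

\section{Metric inputs}\label{sec:metric}

Our features are built from the distances to a finite set of unlabelled points.

\begin{theorem}\label{thm:metric}
Let $1\le p<\infty$; let $A\subseteq X$ have $n\ge2$ points; and assume every point of $X$ is within distance $\eta\ge0$ of $A$. Then there is a $(C,12\eta)$-convexifying map $\vphi:X\to\ell^p$ with
\[
  C=336\,\Big\lceil\frac{\log_2n}{\lfloor p\rfloor}\Big\rceil .
\]
In particular, every $n$-point metric space has an $(O(\log n),0)$-convexifying map into Euclidean space.
\end{theorem}

The construction is deterministic. Let $J:=\lceil\log_2n/\lfloor p\rfloor\rceil$, and let $k_t:=\min\{2^{\lfloor p\rfloor t},n\}$ for $0\le t\le J$. Let $r_t(x)$ be the $k_t$-th smallest of the distances from $x$ to the points of $A$. For $j\in\mathbb Z$, let $\sigma_j(r)$ be the length of $[0,r]\cap[2^j,2^{j+1}]$. For $t\in[J]$ define
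\begin{equation}\label{eq:features}
\begin{aligned}
  u_t(x)&:=\big((r_t(x)-d_X(x,a))_+\big)_{a\in A},\\
  v_t(x)&:=\text{the average of the $k_{t-1}$ largest entries of }u_t(x),\\
  w_t(x)&:=\big(\sigma_j(r_t(x))\big)_{j\in\mathbb Z},
\end{aligned}
\end{equation}
and put
\[
  \vphi:=\frac1{7J^{1/p}}\big(k_t^{-1/p}u_t,\;v_t,\;w_t\big)_{t\in[J]}.
\]

In a bi-Lipschitz embedding, each pair $x,x'$ may be separated by its own functional, which can ignore the levels $t$ that do not help. In \eqref{eq:sharp} one functional must serve for every $x'$, so no level can be ignored. The coordinates $v_t$ ensure that every level makes a nonnegative contribution. The coordinates $w_t$ deal with pairs for which $x'$ lies in a much denser region than $x$.

\begin{remark}[Optimality]
Taking $\nu$ to be a Dirac measure in \eqref{eq:mean} shows that a $(C,0)$-convexifying map has bi-Lipschitz distortion at most $C$. Theorem~\ref{thm:metric} therefore contains the $O(\log n)$ bound of \citet{bourgain} and the $O(1+\log n/p)$ bound of \citet{matousek}. Constant degree expanders on $n$ vertices need distortion $\Omega(\log n/p)$ in $\ell^p$ \citep{llr,matousek}. So the theorem is optimal up to an absolute constant, uniformly in $p$.
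\end{remark}

\section{Euclidean inputs}\label{sec:euclid}

On $B^m$ at accuracy $\eps$, Theorem~\ref{thm:metric} gives $C=O(m\log(1/\eps))$. The factor $m$ can be removed, and the leading constant can be found exactly. Let $\gamma$ be a standard Gaussian vector in $\R^m$, and define
\[
  a_m:=\sqrt{\frac2\pi}\;\frac{\E|\gamma|}{\sqrt m}=\frac{2\,\Gamma(\frac{m+1}2)}{\sqrt{\pi m}\,\Gamma(\frac m2)},\qquad\text{so that}\qquad\frac2\pi=a_1\le a_m\le\sqrt{\frac2\pi}.
\]

\begin{theorem}\label{thm:euclid}
Let $m\ge1$ and $0<\eps\le1$. There is a universal $(C,\eps)$-convexifying map $B^m\to\ell^2$ with
\[
  C\le a_m\big(\ln(1/\eps)+3\big).
\]
Every $(C,\eps)$-convexifying map $B^m\to\ell^2$ has
\[
  C\ge a_m\big(\ln(1/\eps)-\tfrac32\ln m-2\big).
\]
\end{theorem}

The upper bound uses Fourier features that give each octave of frequencies the same share of the Lipschitz constant. The lower bound tests \eqref{eq:sharp} against the kernel of the square root of the Laplacian. Combined with Section~\ref{sec:convexifying}, the theorem determines the radius at which the pushforward bound reverses.

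\begin{corollary}\label{cor:radius}
Fix $m$. Let $R^*(\rho)$ be the infimum of those $R$ for which some universal feature map $\vphi:B^m\to\ell^2$ satisfies $\risk_K(h;\rho)\le\risk_X(h\circ\vphi;R)$ for all heads $h$ and all $\mu$. Then, as $\rho\to0$,
\[
  R^*(\rho)=(a_m+o(1))\,\rho\ln(1/\rho).
\]
\end{corollary}

The theorem also shows that, for Euclidean features, a path is as hard as an expander up to a constant factor.

\begin{corollary}\label{cor:path}
The least $C$ for which $[n]\subseteq\R$ has a $(C,0)$-convexifying map into $\ell^2$ is $(2/\pi+o(1))\ln n$.
\end{corollary}

For comparison, a standard random sign argument gives the cost of affine heads.

\begin{proposition}\label{prop:affine}
Let $\vphi:X\to\ell^2$ be $(C,\eps)$-convexifying, and assume that $h$ can always be chosen affine. If $X=[n]$ and $\eps=0$, then $C\ge\sqrt{n-1}$. If $X=B^m$ and $0<\eps\le\frac14$, then $C\ge\frac12(8\eps)^{-m/2}$.
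\end{proposition}

\subsection{The number of features}

The logarithmic bounds can be attained in feature spaces of small dimension.

\begin{proposition}\label{prop:width}
The following hold with absolute implied constants.
\begin{enumerate}
\item[(i)] For $0<\eps\le\frac12$, a single layer of $O(m\log(m/\eps))$ scaled sinusoidal units gives an $(O(\log(m/\eps)),\eps)$-convexifying map from $B^m$ to Euclidean space.
\item[(ii)] Every metric space with $n\ge2$ points has an $(O(\log n),0)$-convexifying map into a Euclidean space of dimension $O(\log^3n)$.
\item[(iii)] If $X$ contains $N$ distinct points at pairwise distances at least $2\eps$, and $\vphi:X\to Z$ is $(C,\eps)$-convexifying, then $\dim Z\ge\ln N/\ln(1+2C)$.
\end{enumerate}
\end{proposition}

For $B^m$ one may take $N\ge(2\eps)^{-m}$ in (iii). Hence, when $\eps\le1/(4m)$, the width in (i) is optimal up to a factor $O(\log\log(1/\eps))$. In (ii) we do not know the optimal dimension, which lies between the orders $\log n/\log\log n$ and $\log^3n$.

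\section{General feature spaces}\label{sec:general}

The pushforward bound allows any norm on the features. Already for one-dimensional inputs, whether the price stays bounded is decided by a classical property of that norm. Recall that $Z$ is \emph{superreflexive} if it has an equivalent uniformly convex norm. This includes $\ell^p$ for $1<p<\infty$, and excludes $\ell^1$ and $c_0$.

\begin{theorem}\label{thm:super}
If $Z$ is not superreflexive, then for every $\eps>0$ there is a $(4,\eps)$-convexifying map $[0,1]\to Z$. If $Z$ is superreflexive, then there are $c>0$ and $q<\infty$ such that every $(C,\eps)$-convexifying map $[0,1]\to Z$ with $0<\eps\le\frac14$ has $C\ge c\,(\ln(1/\eps))^{1/q}$.
\end{theorem}

\section{Discussion}\label{sec:discussion}

The slack in Lipschitz bounds on the robust risk has mostly been studied for a given model. \citet{cranko21} control it by the gap between the loss and its convex envelope. \citet{aolaritei} describe the image of a transport ball under a given map, exactly so for a bijection, by changing the transport cost. We keep a norm as the cost, as the convex theory requires, and design one map for all losses.

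The closest results concern metric embeddings. \citet{luxburg} observe that every Lipschitz function becomes linear, with no loss, on the Lipschitz-free space over $X$, whose norm is itself a transport problem. For finite $X$ and $p=1$, the order of the bound in Theorem~\ref{thm:metric} was already available: it follows from the linear embedding of the Wasserstein distance in $\ell^1$ by random trees \citep{charikar,frt}. Proposition~\ref{prop:affine} rules out such a linear approach for $p=2$. The theorems of \citet{bourgain} and \citet{matousek} give \eqref{eq:mean} when $\nu$ is a Dirac measure, and Theorem~\ref{thm:metric} extends them to every $\nu$ with the same order of constant. We are not aware of an earlier statement of this extension. Our proof borrows from those papers the telescoping sum over radii of balls of geometrically growing cardinality. The sum defining $v_t$ is related to the distance to a measure of \citet{chazal}.

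For Hilbert features, the norm in \eqref{eq:mean} is a maximum mean discrepancy. \citet{vayer} show that a H\"older bound on the Wasserstein distance by such a discrepancy, valid for all pairs of measures on a ball in $\R^m$, must have exponent at most $2/m$. \citet{pegoraro} studies which inverse bounds for general measures can be attained by choosing the Lipschitz feature map. Theorem~\ref{thm:euclid} shows that only a dimension-free logarithm is lost when one of the two measures is a point mass, and Theorem~\ref{thm:reverse} shows that this case suffices for the robust risk about any $\mu$. Sparsity of one measure is also exploited by \citet{indyk}, for recovery in the planar earth mover distance.

The remaining tools are classical. Fourier features go back to \citet{rahimi}, and the dyadic ones in Proposition~\ref{prop:width} are a rescaling of the positional encodings of \citet{nerf}. The quantity $(2/\pi)\ln n$ is known as the asymptotic Schur multiplier norm of the triangular sign matrix \citep{mathias}, which gives another route to the upper bound in Corollary~\ref{cor:path}. The lower bound there has to cover all solutions of the inequalities \eqref{eq:sharp}, and not only those with equality. Theorem~\ref{thm:super} is deduced from the characterisations of superreflexivity by \citet{james} and \citet{pisier}.

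\section{Conclusion}\label{sec:conclusion}

One Euclidean feature map, built without labels, makes every Lipschitz loss convex. The price is logarithmic in the number of inputs or in the inverse accuracy, and this logarithm cannot be avoided. For such features the pushforward risk on their convex hull lies between the true robust risks at two radii that differ by the same logarithmic factor.

\appendix

\section{Proofs for Section~\ref{sec:convexifying}}

\begin{proof}[Proof of Proposition~\ref{prop:equiv}]
Assume (b). The function \eqref{eq:head} is a finite-valued supremum of $C$-Lipschitz affine functions, so it is convex and $C$-Lipschitz. The term $x=x'$ gives $h(\vphi(x'))\ge f(x')$. By \eqref{eq:sharp},
\[
  h(\vphi(x'))\le\sup_x\big(f(x)-d_X(x,x')\big)+\eps\le f(x')+\eps .
\]
This proves (a).

Assume (a), and apply it to $f=-d_X(x,\cdot)$. Let $g_x$ be a subgradient of the resulting $h$ at $\vphi(x)$. Then $\norm{g_x}\le C$ and
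\[
  \inp{g_x,\vphi(x')-\vphi(x)}\le h(\vphi(x'))-h(\vphi(x))\le-d_X(x,x')+\eps,
\]
which is (b).

Finally, fix $x$ and let $F(g,\nu):=\inp{g,\vphi(x)-\int\vphi\dd\nu}-\int d_X(x,\cdot)\dd\nu$, for $\norm g\le C$ and finitely supported probability measures $\nu$. This function is affine in each variable and weak$^*$ continuous in $g$, and $g$ ranges over a weak$^*$ compact convex set. The minimax theorem gives $\max_g\inf_\nu F=\inf_\nu\max_gF$. Condition (b) says that the left side is at least $-\eps$, and (c) says the same of the right side.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reverse}]
(i) The first inequality is the argument of \citet{cranko18}. The map $(\vphi,\id)$ is $1$-Lipschitz with values in $K\times Y$, so pushing a coupling forward does not increase its cost.

For the second, fix $\lambda\ge0$ and $(x,y)\in X\times Y$. Put
\[
  H_\lambda(x,y):=\sup_{x',y'}\big(h(\vphi(x'),y')-\lambda d_X(x,x')-\lambda\kappa d_Y(y,y')\big).
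\]
Let $z=\int\vphi\dd\nu$ with $\nu$ finitely supported, and let $y'\in Y$. By Jensen's inequality, \eqref{eq:mean} and $C\ge1$,
\begin{align*}
  &h(z,y')-C\lambda\big(\norm{z-\vphi(x)}+\kappa d_Y(y,y')\big)\\
  &\qquad\le\int\big(h(\vphi(x'),y')-\lambda d_X(x,x')-\lambda\kappa d_Y(y,y')\big)\,\nu(\mathrm dx')+\lambda\eps
  \;\le\;H_\lambda(x,y)+\lambda\eps .
\end{align*}
By continuity this bound holds for all $z\in K$. Applying \eqref{eq:duality} on $K\times Y$ with the multiplier $C\lambda$ gives
\[
  \risk_K(h;\rho)\le\lambda(C\rho+\eps)+\int H_\lambda\dd\mu .
\]
By \eqref{eq:duality} on $X\times Y$, the infimum of the right side over $\lambda$ is $\risk_X(h\circ\vphi;C\rho+\eps)$.

(ii) Apply the definition to each $f(\cdot,y)/L$ and multiply by $L$ to obtain $h(\cdot,y)$. If $L=0$, take $h(\cdot,y)$ constant. The first inequality follows from $f\le h\circ\vphi$ and (i). For $\lambda\ge L$, the supremum of $h(z,y')-C\lambda\norm{z-\vphi(x)}$ over $z\in Z$ is attained at $z=\vphi(x)$, where it is at most $f(x,y')+\eps\lambda$. So the inequality ``$\le$'' of \eqref{eq:duality}, with the multiplier $C\lambda\ge\lambda$, gives
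\[
  \risk_Z(h;\rho)\le\lambda(C\rho+\eps)+\int\max_{y'}\big(f(x,y')-\lambda\kappa d_Y(y,y')\big)\,\mu(\mathrm dx,\mathrm dy).
\]
Now take the infimum over $\lambda\ge L$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:necessary}]
Fix $x\in X$, $y\in Y$, a finitely supported $\nu$, and $\delta>0$. By universality there is a continuous affine $h$, independent of the label, with $|h\circ\vphi-d_X(x,\cdot)|\le\delta$. Put
\[
  r:=\Big\lVert\vphi(x)-\int\vphi\dd\nu\Big\rVert,\qquad s:=\frac{\rho}{\rho+r},\qquad z:=(1-s)\vphi(x)+s\int\vphi\dd\nu .
\]
Then $z\in K$ and $\norm{z-\vphi(x)}=sr\le\rho$. With $\mu$ the Dirac measure at $(x,y)$,
\[
  s\int d_X(x,\cdot)\dd\nu-\delta\le h(z)\le\risk_K(h;\rho)\le\risk_X(h\circ\vphi;R)\le R+\delta .
\]
Letting $\delta\to0$ gives $\int d_X(x,\cdot)\dd\nu\le R/s=(R/\rho)r+R$. This is \eqref{eq:mean}.
\end{proof}

\section{Proofs for Section~\ref{sec:metric}}

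\begin{proof}[Proof of Theorem~\ref{thm:metric}]
We use the notation of \eqref{eq:features}. Let $N_t(x)$ be a set of $k_t$ points of $A$ nearest to $x$, with ties broken arbitrarily. Then $u_t(x)$ is supported in $N_t(x)$. Its entries are a nonincreasing function of $d_X(x,a)$, so
\begin{equation}\label{eq:top}
  v_t(x)=\max_{N\subseteq A,\ |N|=k_{t-1}}\ \avg_{a\in N}u_t(x)_a=\avg_{a\in N_{t-1}(x)}u_t(x)_a .
\end{equation}
Write $\Phi_t:=(k_t^{-1/p}u_t,v_t,w_t)$.

\emph{The Lipschitz constant.} An order statistic of $1$-Lipschitz functions is $1$-Lipschitz, so each $r_t$ is $1$-Lipschitz. Hence each entry of $u_t$ is $2$-Lipschitz, and by \eqref{eq:top} so is $v_t$. The vector $u_t(x)-u_t(x')$ has at most $2k_t$ nonzero entries. Therefore $k_t^{-1/p}u_t$ is Lipschitz into $\ell^p$ with constant $2\cdot2^{1/p}\le4$. Since $\sum_j|\sigma_j(r)-\sigma_j(r')|=|r-r'|$ for $r,r'\ge0$, the map $w_t$ is $1$-Lipschitz into $\ell^1$, and hence into $\ell^p$. Thus $\lip(\Phi_t)\le7$ and $\lip(\vphi)\le1$.

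\emph{The functionals.} Fix $x\in X$. For $t\in[J]$, let $j(t)$ be the integer with $2^{j(t)+1}\le r_t(x)<2^{j(t)+2}$. Define a linear functional on the $t$-th block by
\[
  G_t(u,v,w):=k_t^{1/p}\avg_{a\in N_{t-1}(x)}u_a-v+w_{j(t)} .
\]
If $r_t(x)=0$, omit the last term. By H\"older's inequality,
\[
  \norm{G_t}\le(k_t/k_{t-1})^{1/p}+2\le4 .
\]
So the functional $g_x:=84J^{1/p}(G_t)_{t\in[J]}$ has norm at most $84J^{1/p}\cdot4J^{1-1/p}=336J$.

Let $x'\in X$. By \eqref{eq:top} and $\sigma_{j(t)}(r_t(x))=2^{j(t)}$, we have $G_t(\Phi_t(x)-\Phi_t(x'))=P_t+Q_t$, where
\[
  P_t:=v_t(x')-\avg_{a\in N_{t-1}(x)}u_t(x')_a,\qquad Q_t:=2^{j(t)}-\sigma_{j(t)}(r_t(x')),
\]
and $Q_t:=0$ if $r_t(x)=0$. Here $P_t\ge0$ by \eqref{eq:top} applied at $x'$, and $Q_t\ge0$ because $\sigma_j\le2^j$. Moreover
\[
  \inp{g_x,\vphi(x)-\vphi(x')}=12\sum_{t\in[J]}(P_t+Q_t).
\]
Put $D:=d_X(x,x')$. By Proposition~\ref{prop:equiv} it remains to show
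\begin{equation}\label{eq:goal}
  \sum_{t\in[J]}(P_t+Q_t)\ge D/12-\eta .
\end{equation}

\emph{The lower bound.} The terms are nonnegative, so we may assume $D>12\eta$. Then $r_0(x),r_0(x')\le\eta<D/3$. Since $k_J=n$ and some point of $A$ is within $\eta$ of $x$, we also have $r_J(x')\ge D-\eta>D/3$. So there is a least $\tau\in[J]$ with
\[
  \max\{r_\tau(x),r_\tau(x')\}>D/3 .
\]

Suppose first that $r_\tau(x')<D/12$. Then $r_\tau(x)>D/3$, and so
\[
  2^{j(\tau)}>r_\tau(x)/4>D/12>r_\tau(x').
\]
It follows that $Q_\tau=2^{j(\tau)}>D/12$, which gives \eqref{eq:goal}.

Suppose now that $r_\tau(x')\ge D/12$, and let $1\le t\le\tau$. Every $a\in N_{t-1}(x)$ satisfies $d_X(x',a)\ge D-r_{t-1}(x)\ge2D/3$, and hence $u_t(x')_a\le(r_t(x')-2D/3)_+$. On the other hand, \eqref{eq:top} gives $v_t(x')\ge r_t(x')-r_{t-1}(x')$. Subtracting,
\[
  P_t\ge\min\{r_t(x'),2D/3\}-r_{t-1}(x').
\]
For $t<\tau$ the minimum equals $r_t(x')$, so the sum telescopes:
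\[
  \sum_{t=1}^\tau P_t\ge\min\{r_\tau(x'),2D/3\}-r_0(x')\ge D/12-\eta .
\]
This proves \eqref{eq:goal}. For the last assertion of the theorem take $A=X$, $\eta=0$ and $p=2$, and restrict to the span of $\vphi(X)$.
\end{proof}

\section{Proofs for Section~\ref{sec:euclid}}

Let $\theta$ be uniform on the unit sphere of $\R^m$, and let $\beta:=\E|\theta_1|$. The radial decomposition of $\gamma$ gives $\beta\,\E|\gamma|=\sqrt{2/\pi}$, so $a_m=2/(\pi\beta\sqrt m)$. The stated bounds on $a_m$ follow from $\beta\le1/\sqrt m$ and $\E|\gamma|\le\sqrt m$. Since $\int_0^\infty(1-\cos ts)\,t^{-2}\dd t=\pi|s|/2$, we have
\begin{equation}\label{eq:levy}
  \E\int_0^\infty\frac{1-\cos(t\inp{\theta,\xi})}{t^2}\dd t=\frac{|\xi|}{a_m\sqrt m}\qquad\text{for all }\xi\in\R^m .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:euclid}]
\emph{Upper bound.} Put $\omega:=\sqrt m\,\theta$, so that $\E\inp{\omega,v}^2=|v|^2$. Let $H$ be the space of square integrable complex functions of $(\theta,t)$, where $t\in[1,2/\eps]$ carries the measure $\mathrm dt/t$. We regard $H$ as a real Hilbert space. The underlying measure has total mass $\Lambda:=\ln(2/\eps)$. In $H\oplus\R^m\oplus\R$, which is isometric to $\ell^2$, define
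\[
  \Phi(x):=\big(t^{-1}e^{it\inp{\omega,x}},\;x,\;\tfrac12|x|^2\big),\qquad G_x:=\big(e^{it\inp{\omega,x}},\;x,\;-1\big).
\]
Let $x,x'\in B^m$ and $v:=x-x'$. Then $\norm{\Phi(x)-\Phi(x')}^2\le(\Lambda+2)|v|^2$ and $\norm{G_x}^2\le\Lambda+2$. Also
\[
  \inp{G_x,\Phi(x)-\Phi(x')}=\E\int_1^{2/\eps}\frac{1-\cos(t\inp{\omega,v})}{t^2}\dd t+\frac{|v|^2}2 .
\]
By \eqref{eq:levy}, the same expected integral over $(0,\infty)$ equals $|v|/a_m$. The range $(0,1)$ contributes at most $\frac12\E\inp{\omega,v}^2=\frac12|v|^2$, and the range $(2/\eps,\infty)$ contributes at most $\eps$. Hence
\[
  \inp{G_x,\Phi(x)-\Phi(x')}\ge|v|/a_m-\eps .
\]
Since $a_m\le1$, the choices $\vphi:=\Phi/\sqrt{\Lambda+2}$ and $g_x:=a_m\sqrt{\Lambda+2}\,G_x$ satisfy \eqref{eq:sharp}, with $C=a_m(\Lambda+2)\le a_m(\ln(1/\eps)+3)$.

Suppose a finite signed measure on $B^m$ annihilates all continuous affine functions of $\vphi$. Then its Fourier transform vanishes on $\{\sqrt m<|\xi|<2\sqrt m/\eps\}$. The transform is real analytic, so the measure is zero. By the Hahn--Banach theorem, $\vphi$ is universal.

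\emph{Lower bound.} Let $Q:=[-m^{-1/2},m^{-1/2}]^m\subseteq B^m$. Let $F:\R^m\to Q$ be the map that folds $\R^m$ onto $Q$ by repeated reflection in the faces of $Q$. Then $\psi:=\vphi\circ F$ is $1$-Lipschitz, invariant under these reflections, and $4m^{-1/2}$-periodic in each coordinate. Define
\[
  T\psi(x):=\E\int_\eps^\infty\frac{\psi(x)-\psi(x+t\theta)}{t^2}\dd t .
\]

We first bound $T\psi$ from above. By \eqref{eq:levy} and the symmetry of $\theta$, the operator $T$ multiplies the Fourier coefficient $\hat\psi(\xi)$ of $e^{i\inp{\xi,x}}$ by a number in $[0,|\xi|/(a_m\sqrt m)]$. Parseval's identity for the difference quotients of $\psi$, together with Fatou's lemma, gives $\sum_\xi\xi_j^2\norm{\hat\psi(\xi)}^2\le1$ for each $j\in[m]$. The function $T\psi$ is also invariant under the reflections, so its mean square over $Q$ equals its mean square over a period. Therefore
\begin{equation}\label{eq:Tupper}
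  \avg_{x\in Q}\norm{T\psi(x)}^2\le\frac1{a_m^2m}\sum_\xi|\xi|^2\norm{\hat\psi(\xi)}^2\le\frac1{a_m^2}.
\end{equation}

Now let $x$ be an interior point of $Q$, at distance $\delta(x)$ from the boundary. For $t\le\delta(x)$ we have $F(x+t\theta)=x+t\theta$. So \eqref{eq:sharp} gives
\[
  C\norm{T\psi(x)}\ge\inp{g_x,T\psi(x)}\ge\E\int_\eps^\infty\frac{|x-F(x+t\theta)|-\eps}{t^2}\dd t\ge\ln\frac{\delta(x)}\eps-1 .
\]
The last step holds also when $\delta(x)<\eps$, since the logarithm is then negative. For $x$ uniform on $Q$, the variable $-\ln(\sqrt m\,\delta(x))$ is the maximum of $m$ independent standard exponentials. Its mean is $\sum_{j\le m}1/j\le1+\ln m$. Averaging over $Q$, and using \eqref{eq:Tupper} with the Cauchy--Schwarz inequality, we obtain
\[
  C/a_m\ge\ln(1/\eps)-\tfrac32\ln m-2. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:radius}]
Theorem~\ref{thm:euclid} with $\eps=\rho$ and Theorem~\ref{thm:reverse}(i) give
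\[
  R^*(\rho)\le a_m\rho\big(\ln(1/\rho)+3\big)+\rho .
\]
Conversely, let $R$ be admissible and let $\rho$ be small. We may assume $R\le\eps:=\rho\ln^2(1/\rho)$. By Proposition~\ref{prop:necessary}, the corresponding map is $(\max\{1,R/\rho\},\eps)$-convexifying. Theorem~\ref{thm:euclid} then gives
\[
  R/\rho\ge a_m\big(\ln(1/\rho)-2\ln\ln(1/\rho)-\tfrac32\ln m-2\big). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:path}]
The least $C$ is unchanged when the metric is rescaled. So we may replace $[n]$ by the grid of spacing $\delta:=2/(n-1)$ in $[-1,1]$.

For the upper bound, restrict the map of Theorem~\ref{thm:euclid}, with $\eps=\delta/\ln n$, to the grid. Distinct grid points satisfy $|x-x'|-\eps\ge(1-1/\ln n)|x-x'|$. Dividing $g_x$ by $1-1/\ln n$ therefore gives \eqref{eq:sharp} with no error term.

For the lower bound, let $\vphi$ be $(C,0)$-convexifying on the grid. We may assume $C\le\ln n$. Extend $\vphi$ piecewise linearly to $[-1,1]$; the extension is $1$-Lipschitz. For a grid point $\bar x$, both sides of $\inp{g_{\bar x},\vphi(\bar x)-\vphi(x')}\ge|\bar x-x'|$ are affine in $x'$ between consecutive grid points. So this inequality holds for all $x'\in[-1,1]$. For $x\in[-1,1]$ put $g_x:=g_{\bar x}$, where $\bar x$ is a nearest grid point. Then \eqref{eq:sharp} holds with $\eps=(C+1)\delta/2$, and Theorem~\ref{thm:euclid} gives $C\ge\frac2\pi(\ln n-\ln\ln n-O(1))$.
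\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:affine}]
Suppose $(x_i,x_i')_{i\in[N]}$ are pairs of points at distance $s>\eps$. Suppose also that for all signs $(\zeta_i)$ there is a $1$-Lipschitz $f$ with $f(x_i)-f(x_i')=\zeta_is$. Put $\Delta_i:=\vphi(x_i)-\vphi(x_i')$. Averaging over signs shows that some choice has $\norm{\sum_i\zeta_i\Delta_i}\le s\sqrt N$. The linear part $g$ of the corresponding affine head satisfies $\inp{g,\zeta_i\Delta_i}\ge s-\eps$ for each $i$. Summing over $i$ gives $C\ge(1-\eps/s)\sqrt N$.

For $X=[n]$, use the $n-1$ consecutive pairs. For $X=B^m$, take a maximal $4\eps$-separated subset $(x_i)$ of $\frac12B^m$. By volume it has $N\ge(8\eps)^{-m}$ points. Let $x_i':=x_i+2\eps e_1$ and $f(x):=\sum_i\zeta_i(2\eps-|x-x_i|)_+$. The summands are nonzero on disjoint open balls, so $f$ is $1$-Lipschitz and has the required values with $s=2\eps$.
\end{proof}

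\begin{proof}[Proof of Proposition~\ref{prop:width}]
(i) For $s\in[-1,1]$ define vectors in $\R^{2J}$ by
\[
  \psi(s):=J^{-1/2}\big(2^{-j}\cos2^js,\;2^{-j}\sin2^js\big)_{j=0}^{J-1},\qquad
  \chi(s):=J^{1/2}\big(\cos2^js,\;\sin2^js\big)_{j=0}^{J-1}.
\]
Then $\lip(\psi)\le1$ and $|\chi(s)|=J$. With $v:=|s-s'|\le2$,
\[
  \inp{\chi(s),\psi(s)-\psi(s')}=\sum_{j=0}^{J-1}2^{-j}(1-\cos2^jv)\ge\tfrac13\big(v-2^{1-J}\big).
\]
Indeed, all the terms are nonnegative. If $v\ge2^{1-J}$, then one of them has $2^jv\in[1,2]$, and $1-\cos b\ge b/3$ for $b\in[1,2]$.

By the theorem of \citet{kashin}, there are an absolute constant $c\in(0,1]$ and a linear Euclidean isometry $U:\R^m\to\R^{2m}$ with $\norm{Ux}_1\ge c\sqrt m\,|x|$ for all $x$. Put
\[
  \vphi(x):=\big(\psi((Ux)_i)\big)_{i\in[2m]},\qquad g_x:=\frac3{c\sqrt m}\big(\chi((Ux)_i)\big)_{i\in[2m]} .
\]
Then $\lip(\vphi)\le1$ and $|g_x|=3\sqrt2J/c$. Summing the one-dimensional bound over $i$ gives
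\[
  \inp{g_x,\vphi(x)-\vphi(x')}\ge|x-x'|-4\sqrt m\,2^{-J}/c .
\]
Choose $J:=\lceil\log_2(4\sqrt m/(c\eps))\rceil$. The number of units is $4mJ$.

(ii) Take $\vphi$, $(g_x)$ and $C$ from Theorem~\ref{thm:metric} with $p=2$ and $A=X$. Let $\delta:=1/(2C)$. By the lemma of \citet{jl}, any $N\ge2$ unit vectors admit a linear map $V$ into dimension $O(\delta^{-2}\log N)$ that changes their inner products and squared norms by at most $\delta$. Apply this to the normalisations of the at most $n^2$ vectors $g_x$ and $\vphi(x)-\vphi(x')$, $x\ne x'$. Then
\[
  \inp{Vg_x,V\vphi(x)-V\vphi(x')}\ge(1-\delta C)\,d_X(x,x')=\tfrac12d_X(x,x').
\]
So $V\vphi/\sqrt{1+\delta}$ is a feature map, and it satisfies \eqref{eq:sharp} with $\eps=0$ for the functionals $2\sqrt{1+\delta}\,Vg_x$. These have norm at most $3C$.

(iii) Let $x\ne x'$ be two of the $N$ points. Adding \eqref{eq:sharp} for $(x,x')$ and for $(x',x)$ gives
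\[
  \inp{g_x-g_{x'},\vphi(x)-\vphi(x')}\ge2d_X(x,x')-2\eps\ge d_X(x,x').
\]
Hence $\norm{g_x-g_{x'}}\ge1$. By volume, a $1$-separated subset of the ball of radius $C$ in $Z^*$ has at most $(1+2C)^{\dim Z}$ points.
\end{proof}

\section{Proofs for Section~\ref{sec:general}}

We use two published theorems. If $Z$ is not superreflexive, then for every $\alpha\in(0,1)$ and every $n$ there are $z_1,\dots,z_n$ in the unit ball of $Z$ and $z_1^*,\dots,z_n^*$ in the unit ball of $Z^*$ such that $\inp{z_i^*,z_j}$ equals $\alpha$ for $i\le j$ and $0$ for $i>j$ \citep{james}. If $Z$ is superreflexive, then there are $2\le q<\infty$ and $B<\infty$ such that every $Z$-valued martingale $(M_j)_{j\ge0}$ satisfies
\begin{equation}\label{eq:pisier}
  \sum_{j\ge1}\E\norm{M_j-M_{j-1}}^q\le B^q\sup_j\E\norm{M_j}^q
\end{equation}
\citep{pisier}.

\begin{proof}[Proof of Theorem~\ref{thm:super}]
Suppose $Z$ is not superreflexive. Take $\alpha=\frac34$ and $n\ge2/\eps$. Let $\vphi$ be the continuous curve with $\vphi(0)=0$ and derivative $z_j$ on $(\frac{j-1}n,\frac jn)$. It is $1$-Lipschitz. Given $x$, choose $i\in[n]$ with $x\in[\frac{i-1}n,\frac in]$, and put $\bar x:=\frac{i-1}n$ and $g_x:=(z_1^*-2z_i^*)/\alpha$. Then $\norm{g_x}\le4$, and $\inp{g_x,z_j}$ equals $1$ for $j<i$ and $-1$ for $j\ge i$. Hence
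\[
  \inp{g_x,\vphi(x)-\vphi(x')}=|x'-\bar x|-|x-\bar x|\ge|x-x'|-2/n,
\]
which gives \eqref{eq:sharp}.

Suppose $Z$ is superreflexive and $\vphi$ is $(C,\eps)$-convexifying. On each dyadic interval of length $2^{-j}$, let $M_j$ equal the difference quotient of $\vphi$ across that interval. This defines a martingale on $[0,1]$ with $\norm{M_j}\le1$. Let $s:=2^{-j}$ with $j\ge1$. On a dyadic interval $[x-s,x+s]$ we have
\[
  \norm{M_j-M_{j-1}}=\frac{\norm{2\vphi(x)-\vphi(x-s)-\vphi(x+s)}}{2s}\ge\frac{s-\eps}{Cs},
\]
where the inequality follows by applying $g_x$ and using \eqref{eq:sharp}. The right side is at least $1/(2C)$ for $1\le j\le\log_2(1/(2\eps))$. So \eqref{eq:pisier} gives
\[
  C\ge\frac1{2B}\big\lfloor\log_2(1/(2\eps))\big\rfloor^{1/q},
\]
which is the claim.
\end{proof}

\end{document}
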